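# Optimal Subgraph Sizes for Training Sampling-Based GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Alimohammadi, Ruiz and Saberi showed that a graph neural network (GNN) trained on sampled subgraphs of some size $N_\epsilon$ reaches an $\epsilon$-stationary point of the loss on the large graph. They assume that the samples converge locally to that graph, and they give no value for $N_\epsilon$. For bounded-degree graphs, we replace this assumption by explicit samplers and determine the optimal size. On every graph it is, up to constant factors in $\epsilon$, the smallest component size obtainable by deleting an $\epsilon$ fraction of the edges. On minor-free graphs, a new sampler built from regularized PageRank returns subgraphs with $O(\epsilon^{-2})$ nodes after reading $O(\epsilon^{-2}\log^2(1/\epsilon))$ nodes in expectation. Training in $O(\epsilon^{-2})$ steps then uses $O(\epsilon^{-4})$ nodes per step. Both sizes are optimal, already on planar graphs. Breadth-first sampling, in contrast, fails at every fixed size even on binary trees.

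## 1 Introduction

A common way to train a GNN on a very large graph is to draw a small subgraph at each step and treat it as the whole input. Every node of the sample contributes to the loss, and no embeddings are stored between steps. The price is a biased gradient: nodes near the boundary lose neighbors, and some regions may be sampled more often than others.

Alimohammadi, Ruiz and Saberi (2023, Theorem 5.4) analyze this procedure through local graph limits. For bounded smooth losses, they prove that samples of some size $N_\epsilon$ give an expected gradient of norm at most $\epsilon$ in $\tilde O(\epsilon^{-2})$ steps. Their Assumption 5.3 requires the samples to converge locally to the target. It thus asks the bias to vanish, and leaves open which samplers achieve this, on which graphs, and at what size.

We answer these questions. The main difficulty is to find, by local exploration, a random set that has a small boundary and also represents every node equally. Local clustering methods give the first property, but can keep returning to a few well-separated regions. We obtain both by splitting a PageRank vector into nonnegative layers, each computable from its own support. The symmetry of PageRank makes the representation exactly uniform, and a large layer is computed only when the smaller ones have been passed over.

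**Summary.** The paper establishes the following.

- An explicit subgraph size for every bounded-degree graph, attained by a local sampler with no convergence assumption (Theorem 5.3), and a matching lower bound for every graph (Theorem 5.4).
- A sampler whose exploration cost is within logarithmic factors of the optimal size on minor-free graphs and graphs of polynomial growth (Algorithm 2).
- A characterization of the graph sequences that admit a size independent of the input (Corollary 5.5).
- For noisy training, a coupling under which the weights learned on samples equal those learned on the whole graph with high probability (Corollary 5.6).

## 2 Related Work

**Sampling-based GNNs.** ClusterGCN (Chiang et al., 2019) trains on parts of a precomputed partition. shaDow-GNN (Zeng et al., 2021) and IBMB (Gasteiger et al., 2022) select subgraphs by PageRank scores. LMC (Shi et al., 2023) proves convergence by compensating for lost messages with stored values. More recently, Xu et al. (2026) reweight gradients computed on partitions, and Wang et al. (2026) study the implicit objective of subgraph minibatches. Sato et al. (2019) approximate the gradient at a single node with a number of queries exponential in the depth. Our question is how small the subgraphs can be when no correction is applied.

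**Hyperfiniteness and partition oracles.** Hyperfiniteness of graph sequences was introduced by Elek and related to local limits by Schramm (2008). Lovász (2017) studies a fractional version. The link between hyperfiniteness and approximation by small pieces comes from this literature.

Partition oracles give local access to a partition into pieces of size $k$. For general hyperfinite graphs, the query bounds we know are at least exponential in $k$ (Hassidim et al., 2009). For minor-free graphs, Kumar, Seshadhri and Stolman (2021) use diffusions to obtain a bound polynomial in $1/\epsilon$, with a large exponent. An oracle must answer consistently with one partition, whereas we need only independent samples. For this weaker task we obtain a bound polynomial in $k$ at fixed accuracy on all graphs, and the optimal exponent $2$ on minor-free graphs.

**Local diffusions.** Level sets of PageRank were used for clustering by Andersen, Chung and Lang (2006). The regularized problem below is that of Fountoulakis et al. (2019), and we solve it by the method of Chandrasekaran (1970). Volume-biased evolving sets (Andersen and Peres, 2009) have a uniformity property like the one we require. Our geometric estimate for minor-free graphs follows Kelner et al. (2011) and Lee (2021). The new ingredient is the layered sampler, with its boundary and tail bounds.

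## 3 Sampling-Based GNNs

### 3.1 Preliminaries

Let $G=(V,E)$ have $n$ nodes and maximum degree at most $d\ge2$. Each node carries an attribute $x_v$, which includes its label. We write $B_r(v)$ for the ball of radius $r$, $G[S]$ for an induced subgraph, and $\partial S$ for the set of edges leaving $S$.

For a subgraph $H$ and weights $W\in\mathbb R^p$, let $\mathcal L_v(W,H)$ be the loss at $v$ when the GNN is run on $H$. If the architecture samples its computational graph, this is the expectation over that sampling. Put
$$\mathcal L(W,H)=\frac1{|V(H)|}\sum_{v\in V(H)}\mathcal L_v(W,H).$$

### 3.2 Training on sampled subgraphs

A *sampler* $\mu_S$ is a distribution on nonempty sets $S\subseteq V$. A *local* sampler accesses $G$ only by drawing a uniform node and reading adjacency lists of nodes it has seen. Its *cost* is the number of distinct lists read.

> **Algorithm 1: Training on subgraphs.** Input: $\mu_S$, $W_0$, batch size $B$, rate $\eta$, horizon $T$.
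>
> 1. For $s=0,\dots,T-1$, draw $S_1,\dots,S_B\sim\mu_S$ independently and set $W_{s+1}=W_s-\frac\eta B\sum_i\nabla\mathcal L(W_s,G[S_i])$.
> 2. Return $W_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

For $B=1$ this is the update of Alimohammadi et al. In our upper bounds, each gradient may be replaced by an independent unbiased estimate from uniform node sampling and computational graph sampling.

## 4 Hyperfiniteness and Balanced Samplers

### 4.1 Two profiles of a graph

For $f:V\to\mathbb R$, write
$$\mathcal E(f)=\sum_{xy\in E}(f(x)-f(y))^2,\qquad \operatorname{var}(f)=\sum_{xy\in E}|f(x)-f(y)|.$$

**Definition 4.1 (Profiles).** Let $n\beta_G(k)$ be the fewest edges cut by a partition of $V$ into parts of size at most $k$, and let
$$k_G(\beta)=\min\{k:\beta_G(k)\le\beta\}.$$
A sequence $(G_n)$ is *hyperfinite* if $\sup_n k_{G_n}(\beta)<\infty$ for every $\beta>0$.

Let $n\lambda_G(k)$ be the infimum of $\sum_i\mathcal E(\phi_i)$ over finite families with $\phi_i\ge0$, $\sum_i\phi_i^2\equiv1$ and $|\operatorname{supp}\phi_i|\le k$.

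Indicators of the parts of a partition show that $\lambda_G(k)\le2\beta_G(k)$.

**Definition 4.2 (Balanced sampler).** A sampler is *balanced* if $\mathbb E[\mathbf 1(x\in S)/|S|]=1/n$ for every node $x$. Its *boundary* is $\operatorname{bd}(\mu_S)=\mathbb E[|\partial S|/|S|]$.

To *slice* a nonzero function $g\ge0$, draw $u$ with probability proportional to $g(u)$, draw $z$ uniformly from $(0,g(u))$, and return $S=\{g>z\}$. The threshold has density $|\{g>z\}|/\|g\|_1$. Integrating over it gives
$$\mathbb E\frac{\mathbf 1(x\in S)}{|S|}=\frac{g(x)}{\|g\|_1},\qquad \mathbb E\frac{|\partial S|}{|S|}=\frac{\operatorname{var}(g)}{\|g\|_1}.\tag{1}$$

### 4.2 The layered PageRank sampler

Let $\Delta$ be the graph Laplacian, so that $\langle f,\Delta f\rangle=\mathcal E(f)$. Fix $t>0$ and put $M=I+t\Delta$. The PageRank matrix $R=M^{-1}$ is symmetric and stochastic. It is the transition matrix of the walk that crosses each incident edge at rate one and stops at an independent exponential time of mean $t$.

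For a seed $v$ and $\theta_j=2^{-j}$, define
$$h_j=\arg\min_{h\ge0}\Big\{\tfrac12\langle h,Mh\rangle-h(v)+\theta_j\|h\|_1\Big\},\qquad r_j=\delta_v-Mh_j.\tag{2}$$
Lemma A.1 shows that $0=h_0\le h_1\le\cdots$ and $r_j\ge0$.

> **Algorithm 2: Layered PageRank sampling.** Input: $t>0$ and an integer $J\ge1$.
>
> 1. Draw a uniform node $v$ and a uniform $U\in(0,1)$.
> 2. For $j=1,\dots,J$, compute $h_j$. If $U\le\|h_j\|_1$, return a slice of $h_j-h_{j-1}$.
> 3. Otherwise draw $x$ proportionally to $r_J$, run the stopped walk from $x$, and return its endpoint as a singleton.

**Proposition 4.3.** *Algorithm 2 is balanced on every graph. Let $Q$ be the cost of line 2 and $\pi$ the probability of reaching line 3. Then $Q\le2^J$ and, for every $k\ge1$,*
$$\operatorname{bd}(\mu_S)\le\sqrt{dJ/t}+d\pi,\qquad \mathbb P(Q>4k)\le2t\lambda_G(k),\qquad \pi\le t\lambda_G(k)+k2^{-J}.$$
*Line 3 adds at most $(1+dt)\pi$ to the expected cost.*

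## 5 Convergence of Sampling-Based GNNs

We use two assumptions. The first is the regularity condition of Alimohammadi et al., stated for node losses.

**Assumption 5.1 (Loss).** For every realization of the computational graph, the node loss takes values in $[0,C]$, and it and its gradient are $C$-Lipschitz in $W$.

The second quantifies locality.

**Assumption 5.2 (Edge sensitivity).** The loss $\mathcal L_v(W,H)$ depends on $H$ only through the component of $v$. There is $\Lambda\ge1$ such that, for all $W$, all subgraphs $H$ and all edges $e$ of $H$,
$$\sum_v\|\nabla\mathcal L_v(W,H)-\nabla\mathcal L_v(W,H-e)\|\le\Lambda.$$

For an $L$-layer GNN this follows from Assumption 5.1, with $\Lambda=O(Cd^{L+2})$, because an edge affects only nodes within distance $L+1$ of its ends. Section 6 gives a bound polynomial in $L$ for nonexpansive layers.

**Theorem 5.3.** *Suppose Assumptions 5.1 and 5.2 hold. Let $0<\epsilon\le1/2$ and $\kappa=\Lambda/\epsilon$. In each case below there is a local sampler such that, for every $B\ge1$ and every $W_0$, Algorithm 1 with*
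$$\eta=\frac1C\min\Big\{1,\frac{B\epsilon^2}{4C^2}\Big\},\qquad T=\Big\lceil\frac{4C}{\eta\epsilon^2}\Big\rceil$$
*satisfies $\mathbb E\|\nabla\mathcal L(W_\tau,G)\|^2\le\epsilon^2$.*

1. ***Any graph.*** *Given any $k\ge k_G(1/(16\kappa))$, samples have at most $k$ nodes and cost at most $(2k)^{O(\kappa^3)}$.*
2. ***No $K_h$ minor.*** *Samples have $O(\kappa^2)$ nodes and expected cost $O(\kappa^2\log^2\kappa)$.*
3. ***Polynomial growth.*** *If $|B_r(v)|\le ar^D$ for all $v$ and $r\ge1$, the expected size and cost are $O(\kappa^D\log^{3D/2}\kappa)$.*

*The implied constants depend only on $d$ and, where relevant, on $h$ or $(a,D)$.*

Taking $B=\lceil4C^2/\epsilon^2\rceil$ gives $O(\epsilon^{-2})$ steps. The subgraphs of a batch can be processed one at a time. They can also be merged into one graph with uniform node weights (Remark B.4).

The converse allows more general procedures. A *scheme* on $G$ consists of a rate $\eta\le1$, a horizon $T$, and a random finite list of connected subgraphs $H_i$ with nonnegative weights $w_i$ summing to one. The law of the list may depend on the entire edge set, but not on the attributes or the loss. Each step draws an independent list and descends along $\sum_iw_i\nabla\mathcal L(W,H_i)$. This covers batches, disconnected samples and non-induced samples.

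A scheme *succeeds at $(\epsilon,\Lambda)$* if $\mathbb E\|\nabla\mathcal L(W_\tau,G)\|\le\epsilon$ for all attributes, all $W_0$, and all GNNs satisfying the assumptions with $C=4$ and this $\Lambda$.

**Theorem 5.4.**

1. *On any graph $G$, if a scheme succeeds at $(\epsilon,1)$ and its subgraphs have at most $k$ nodes, then $k\ge k_G(4d\epsilon)$.*
2. *Let $D,L\ge1$ be integers and $\epsilon<1/32$. Let $G$ be the grid $\{1,\dots,m\}^D$, with $m$ sufficiently large in terms of $D,L,\epsilon$. If a scheme succeeds at $(\epsilon,2L)$, then with probability at least $3/4$ its list contains a subgraph with at least $(L/32\epsilon)^D$ nodes. If its lists have at most $N$ nodes in total, then*
$$N\ge\frac{(L/32\epsilon)^D}{(112\,\epsilon^3T)^2}.$$

On every graph, the optimal size therefore lies between $k_G(4d\epsilon)$ and $k_G(\epsilon/16\Lambda)$. For planar graphs of degree at most four and $\Lambda\ge2$, its worst-case value is $\Theta(\Lambda^2/\epsilon^2)$. With $O(\epsilon^{-2})$ steps, the optimal number of nodes per step on these graphs is
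$$N_\epsilon=\Theta(\Lambda^2/\epsilon^4).$$
For growth of integer dimension $D$, the two quantities are $\tilde\Theta(\kappa^D)$ and $\tilde\Theta(\kappa^D\epsilon^{-2})$.

We next return to graph limits. As in Alimohammadi et al., local convergence to $\mu$ means that node averages of bounded local functions converge to their expectations under $\mu$.

**Corollary 5.5.** *Let $G_n$ have degrees at most $d$ and converge locally to $\mu$.*

1. *If the sequence is hyperfinite, then for every finite-depth GNN satisfying Assumption 5.1 and every $\epsilon>0$, samples of size and cost independent of $n$ give $\limsup_n\mathbb E\|\nabla\mathcal L(W_\tau,\mu)\|\le\epsilon$.*
2. *Otherwise there is $\epsilon>0$ for which no schemes with uniformly bounded subgraphs succeed at $(\epsilon,1)$ on all $G_n$.*

Alimohammadi et al. also ask about coupling the learned weights. Our bias bound is uniform in $W$, so a standard relative entropy argument (see Raginsky et al., 2017) gives such a coupling for noisy training.

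**Corollary 5.6.** *Fix $T$, $\eta$, $\epsilon\le1/2$ and $\delta\in(0,1)$, and put $\epsilon'=\delta\epsilon/\sqrt{pT}$. Run Algorithm 1 with a sampler from Theorem 5.3 at accuracy $\epsilon'$ and with $B\ge(C/\epsilon')^2$. From the same $W_0$, run gradient descent on $\mathcal L(\cdot,G)$ at the same rate. In each run, add independent $N(0,\epsilon^2I/p)$ noise to the gradient at every step. The runs can be coupled so that all their weights agree with probability at least $1-\delta$.*

## 6 Examples

**Breadth-first sampling.** Corollary 5.5 of Alimohammadi et al. proposes breadth-first search from a random root. The convergence hypothesis cannot be dropped for this sampler, even on graphs covered by Theorem 5.3(2).

**Proposition 6.1.** *Let $G$ be a complete binary tree of height at least $N+2$. Let $S$ consist of the first $N$ nodes found by breadth-first search from a uniform node. There are attributes, a one-layer GNN with $C=4$ and $\Lambda=1$, and a point $W_0$ such that Algorithm 1 has $\mathbb E\|\nabla\mathcal L(W_s,G)\|\ge1/36$ for all $s$, all $B$ and all $\eta\le1$.*

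**Deep networks.** Let $P_H$ average over closed neighborhoods in $H$. Consider layers
$$y^{l+1}_v=\sigma_l\big(W,x_v,(P_Hy^l)_v\big),\qquad y^0=0,$$
whose last output $y^L_v$ is the node loss.

**Proposition 6.2.** *Suppose $\|\sigma_l\|\le1$, $\|\partial_y\sigma_l\|\le1$ and $\|\partial_W\sigma_l\|\le K$, and both derivatives are $K$-Lipschitz in $y$, where $K\ge1$. Then Assumption 5.2 holds with $\Lambda=8K^2L^3$.*

On minor-free graphs our samples then have size polynomial in $L$, although a single receptive field can have $(d-1)^L$ nodes.

## 7 Conclusion and Future Steps

On bounded-degree graphs, the subgraph size needed for uncorrected training is governed by $k_G$, and local samplers attain it. On minor-free graphs and graphs of polynomial growth, finding a sample costs only logarithmic factors more than the worst-case optimal size.

Our lower bounds do not apply to methods that correct the boundary, for instance by storing embeddings or by evaluating the loss only at the center of a complete receptive field. Corollary 5.5 shows that some such change is needed on expanders. We have not treated unbounded degrees or losses that couple distant nodes. It is also open whether the exponent of $k$ in Theorem 5.3(1) can be made an absolute constant.

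## A Proof of Proposition 4.3

We use the following maximum principle:
$$\text{if }(Mf)(x)\le0\text{ whenever }f(x)>0,\text{ then }f\le0.\tag{3}$$
It holds because $Mf\ge f>0$ at a positive maximum of $f$.

For $A\subseteq V$, let $R_A$ be the inverse of the principal submatrix $M_{AA}$, extended by zero. Applying (3) to $-R_A\delta_x$ and to $R_A\mathbf1-\mathbf1$ shows that $R_A$ has nonnegative entries and $R_A\mathbf1\le\mathbf1$. Define
$$e_A(v)=1-(R_A\mathbf1)(v),\qquad e_k(v)=\min_{|A|\le k}e_A(v).$$

Fix the seed $v$. Write $A_j=\operatorname{supp}h_j$ and $\rho_j=1-\|h_j\|_1$.

**Lemma A.1.**

1. *$0\le r_j\le\theta_j$, with $r_j=\theta_j$ on $A_j$. Moreover, $\theta_j|A_j|\le\|r_j\|_1=\rho_j\le1$.*
2. *$h_0=0$ and $h_{j-1}\le h_j$.*
3. *$\rho_j\le e_k(v)+\theta_jk$ for every $k$.*
4. *$h_j$ can be computed by reading only the adjacency lists of $A_j$.*

*Proof.* The optimality conditions for the strictly convex problem (2) are $r_j\le\theta_j$, with equality on $A_j$. Outside $A_j$ we have $Mh_j\le0$, so $r_j\ge0$. Since $M$ is symmetric and $M\mathbf1=\mathbf1$, the sum of $r_j$ is $1-\|h_j\|_1$. This proves part 1.

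The zero vector satisfies the optimality conditions for $j=0$. Where $h_{j-1}-h_j>0$, we have $M(h_{j-1}-h_j)=r_j-\theta_{j-1}<0$. Now (3) gives part 2.

For any $A$, put $f_A=R_A(\delta_v-\theta_j\mathbf1)$. A point where $f_A>h_j$ lies in $A$, and there $M(f_A-h_j)=r_j-\theta_j\le0$. Hence
$$f_A\le h_j.\tag{4}$$
Summing over nodes gives $\|h_j\|_1\ge(R_A\mathbf1)(v)-\theta_j|A|$, which proves part 3.

For part 4, start with $A=\emptyset$. While some $x\notin A$ has $(\delta_v-Mf_A)(x)>\theta_j$, add it to $A$. This test needs only the lists of $A$.

Every added node lies in $A_j$. Otherwise $h_j(x)=f_A(x)=0$, and (4) would give $r_j(x)\ge(\delta_v-Mf_A)(x)>\theta_j$. At termination, $h_j-f_A$ is supported in $A_j$ and satisfies $M(h_j-f_A)\le0$ there. By (3) and (4), $f_A=h_j$. ∎

The next lemma bounds the boundary of the layers on every graph.

**Lemma A.2.** *The layers $g_j=h_j-h_{j-1}$ satisfy $\sum_{j=1}^J\operatorname{var}(g_j)\le\sqrt{dJ/t}$.*

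*Proof.* The function $g_j\ge0$ is supported in $A_j$. On that set,
$$Mg_j=r_{j-1}-r_j\le\theta_{j-1}-\theta_j=\theta_j.$$
Thus $t\mathcal E(g_j)\le\langle g_j,Mg_j\rangle\le\theta_j\|g_j\|_1$. At most $d/\theta_j$ edges meet $A_j$, so Cauchy–Schwarz gives $\operatorname{var}(g_j)\le\sqrt{d\|g_j\|_1/t}$. Sum over $j$, using $\sum_j\|g_j\|_1\le1$ and Cauchy–Schwarz again. ∎

We now compare the exploration with the best set of size $k$.

**Lemma A.3.** *For every $k$, we have $\mathbb P(Q>4k\mid v)\le2e_k(v)$ and $\frac1n\sum_ve_k(v)\le t\lambda_G(k)$.*

*Proof.* Let $j\le J$ be the first index with $|A_j|>4k$. If there is none, then $Q\le4k$, since the supports are nested. Otherwise $Q>4k$ requires reaching iteration $j$, which has probability $\rho_{j-1}$. Lemma A.1 gives
$$\theta_{j-1}k=2\theta_jk\le\frac{2k\rho_j}{|A_j|}\le\frac{\rho_{j-1}}2.$$
By part 3 of that lemma, $\rho_{j-1}\le e_k(v)+\rho_{j-1}/2$. This proves the first claim.

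Let $\phi\ge0$ have support $A$ with $|A|\le k$. Since $R_A$ is symmetric with nonnegative entries, $\langle\phi,R_A\phi\rangle\le\langle\phi^2,R_A\mathbf1\rangle$. The inequality $1/z\ge2-z$ for $z>0$ also gives $R_A\succeq2I-M_{AA}$ on $\mathbb R^A$. Therefore
$$\sum_v\phi(v)^2e_k(v)\le\|\phi\|_2^2-\langle\phi,R_A\phi\rangle\le t\mathcal E(\phi).$$
Sum over a family as in Definition 4.1 and take the infimum. ∎

*Proof of Proposition 4.3.* Given $v$, layer $j$ is selected with probability $\|g_j\|_1$, and line 3 is reached with probability $\rho_J=\|r_J\|_1$. By (1),
$$\mathbb E\Big[\frac{\mathbf1(x\in S)}{|S|}\,\Big|\,v\Big]=h_J(x)+(Rr_J)(x)=R(x,v).$$
The average over $v$ is $1/n$, so the sampler is balanced.

The boundary bound follows from (1) and Lemma A.2, since a singleton has at most $d$ boundary edges. The bounds on $Q$ and on $\pi=\mathbb E\rho_J$ follow from Lemmas A.1 and A.3. The stopped walk makes at most $dt$ jumps in expectation. ∎

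## B Proof of Theorem 5.3

We first reduce the theorem to finding a balanced sampler with boundary at most $1/(2\kappa)$. We then construct one in each case.

**Lemma B.1.** *A balanced sampler satisfies, for every $W$,*
$$\|\mathbb E\nabla\mathcal L(W,G[S])-\nabla\mathcal L(W,G)\|\le\Lambda\operatorname{bd}(\mu_S).$$
*If $\operatorname{bd}(\mu_S)\le1/(2\kappa)$, the convergence claim of Theorem 5.3 holds.*

*Proof.* Balance gives $\nabla\mathcal L(W,G)=\mathbb E\big[|S|^{-1}\sum_{v\in S}\nabla\mathcal L_v(W,G)\big]$. Deleting the edges of $\partial S$ one at a time changes the inner sum by at most $\Lambda|\partial S|$. Afterward, each node of $S$ has the same component as in $G[S]$. This proves the bias bound.

The rest is the standard descent argument. Write $F=\mathcal L(\cdot,G)$. Suppose the gradient estimate has conditional mean $m_s$ with $\|m_s-\nabla F(W_s)\|\le b$, and conditional variance at most $\varsigma^2$. For $\eta\le1/C$, smoothness gives
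$$\begin{aligned}\mathbb E[F(W_{s+1})\mid W_s]-F(W_s)&\le-\eta\langle\nabla F(W_s),m_s\rangle+\tfrac{C\eta^2}2(\|m_s\|^2+\varsigma^2)\\&\le-\tfrac\eta2\|\nabla F(W_s)\|^2+\tfrac\eta2b^2+\tfrac{C\eta^2}2\varsigma^2.\end{aligned}$$
Summing over $s$ yields
$$\mathbb E\|\nabla F(W_\tau)\|^2\le\frac{2C}{\eta T}+b^2+C\eta\varsigma^2.\tag{5}$$
Here $b\le\epsilon/2$ and $\varsigma^2\le C^2/B$. The three terms are at most $\epsilon^2/2$, $\epsilon^2/4$ and $\epsilon^2/4$. ∎

**Lemma B.2 (Splitting).** *Draw $S$ from a balanced sampler. Partition $G[S]$ into parts of size at most $k$, cutting as few edges as possible, and return the part containing a uniform node of $S$. The new sampler is balanced, and its boundary is larger by at most $2\beta_G(k)$.*

*Proof.* A uniform node of the returned part is uniform in $S$, so balance is preserved. If the split cuts $c(S)$ edges, the boundary increases by $\mathbb E[2c(S)/|S|]$.

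Fix an optimal partition of $G$, and let $c_v$ count its cut edges at $v$. Restricting it to $S$ gives $2c(S)\le\sum_{v\in S}c_v$. By balance, the increase is at most $n^{-1}\sum_vc_v=2\beta_G(k)$. ∎

For $K_h$-minor-free graphs we use three published results. The positive constants $c_1,c_2,k_0$ depend only on $h$.

- **Spreading weights** (Kelner et al., 2011). If $G$ is connected and $k_0\le k\le n$, there is $\omega:V\to[0,\infty)$ with $\sum_v\omega(v)^2=n$ and the following property. When each edge $xy$ has length $\omega(x)+\omega(y)$, every set of $k$ nodes has average pairwise distance at least $c_1\sqrt k$.
- **Padded partitions** (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). For any nonnegative edge lengths and any $z>0$, there is a random partition into parts of diameter at most $z$. Each node is at distance at least $c_2z$ from the complement of its part with probability at least $1/2$.
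- **Recursive separators** (Alon et al., 1990). One has $\beta_G(k)=O_h(d/\sqrt k)$.

**Lemma B.3.** *If $G$ has no $K_h$ minor, then $\lambda_G(k)=O_h(d/k)$.*

*Proof.* Treat each component separately. For a component with at most $k$ nodes, use its indicator. For $k<k_0$, use singletons.

Otherwise take the spreading weights and a padded partition with $z=c_1\sqrt k/2$. Every part has fewer than $k$ nodes. For each possible partition $\mathcal P$ and each $A\in\mathcal P$, put
$$\psi_{\mathcal P,A}(x)=\sqrt{\mathbb P(\mathcal P)}\,\min\Big\{1,\frac{\operatorname{dist}_\omega(x,V\setminus A)}{c_2z}\Big\}.$$
This function is supported in $A$. By padding, the vector $\psi(x)$ has squared norm at least $1/2$. On an edge $xy$, at most two parts of each partition contribute, so
$$\|\psi(x)-\psi(y)\|^2\le\frac{2(\omega(x)+\omega(y))^2}{(c_2z)^2}.$$

The coordinates of $\phi=\psi/\|\psi\|$ form a family as in Definition 4.1, and $\|\phi(x)-\phi(y)\|^2\le8\|\psi(x)-\psi(y)\|^2$. Finally, $\sum_{xy\in E}(\omega(x)+\omega(y))^2\le2dn$. ∎

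*Proof of Theorem 5.3.*

**Part 1.** Put $\zeta=1/(12d\kappa)$ and $r=\lceil2\log(2k)/\zeta\rceil$. Consider assignments of a probability vector $f_x$ on $B_r(x)$ to each node $x$, with convex cost
$$\Psi(f)=\sum_{xy\in E}\|f_x-f_y\|_1.$$

We first show that a cheap assignment exists. Start from an optimal partition with parts of size at most $k$. In what remains of a part, grow a ball until the next sphere has at most $\zeta$ times as many nodes as the ball. Remove the ball and repeat. The radii are at most $r$, because $(1+\zeta)^r>k$, and at most $d\zeta n$ further edges are cut. Assigning to each node the point mass at its center gives $f^*$ with
$$\Psi(f^*)\le2(\beta_G(k)+d\zeta)n.$$

We find a comparable assignment locally. Starting from uniform vectors, every node runs exponential weights with the loss vector $\sum_{y\sim x}\operatorname{sign}(f_x-f_y)$. This is its block of a subgradient of $\Psi$, and its entries lie in $[-d,d]$.

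With at most $e^m$ actions and such losses, exponential weights has regret at most $d\sqrt{2mI}$ over $I$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Take $m=(r+1)\log d$ and $I=\lceil2m/\zeta^2\rceil$. Summing the regrets and using convexity, the average iterate $\bar f$ satisfies
$$\Psi(\bar f)\le\Psi(f^*)+d\zeta n\le(2\beta_G(k)+3d\zeta)n.$$
The vector $\bar f_x$ is determined by $B_{r+I}(x)$.

Now draw a uniform node $u$, draw $w\sim\bar f_u$, and slice $g_w(x)=\bar f_x(w)$. The center $w$ has probability $\|g_w\|_1/n$, and $\sum_wg_w\equiv1$. By (1), this sampler is balanced and has boundary $\Psi(\bar f)/n$. After splitting, the boundary is at most
$$4\beta_G(k)+3d\zeta\le1/(2\kappa).$$
Since $\operatorname{supp}g_w\subseteq B_{2r}(u)$, only $B_{3r+I}(u)$ is read. This ball has at most $d^{3r+I+1}=(2k)^{O(\kappa^3)}$ nodes.

**Parameters for parts 2 and 3.** Use Algorithm 2 with $J=\lceil c\log\kappa\rceil$ and $t=16dJ\kappa^2$, where $c$ is a sufficiently large constant. We will show that $\pi\le1/t$. Proposition 4.3 then gives boundary at most $1/(4\kappa)+d/t\le3/(8\kappa)$, and line 3 has expected cost $O(1)$.

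**Part 2.** Take $k=\lceil2^{J/2}\rceil$ in Proposition 4.3 and apply Lemma B.3. This gives $\pi=O(t2^{-J/2})$, which is at most $1/t$ for large $c$. Also,
$$\mathbb EQ\le4+4\sum_{k=1}^{2^J}2t\lambda_G(k)=O(tJ)=O(\kappa^2\log^2\kappa).$$
By the separator bound, some $k=O(\kappa^2)$ has $2\beta_G(k)\le1/(8\kappa)$. Apply Lemma B.2 with this $k$, which reads no further lists.

**Part 3.** Put $\chi=1+2dt$, $r=\lceil J\sqrt\chi\rceil$ and $A=B_r(v)$. The spectrum of $M_{AA}$ lies in $[1,\chi]$. The rescaled Chebyshev polynomial $q$ of degree $r$ with $q(0)=1$ satisfies, on that interval,
$$|q|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^r\le2e^{-2J}.$$
The polynomial $(1-q(z))/z$ has degree $r-1$. Its value at $M_{AA}$ therefore has a zero $(x,v)$ entry when $\operatorname{dist}(x,v)=r$. For such $x$, we get $R_A(x,v)=(q(M_{AA})R_A)(x,v)\le2e^{-2J}$.

Summing the equation $M_{AA}R_A\delta_v=\delta_v$ over $A$ gives
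$$e_A(v)=t\sum_{xy\in\partial A,\ x\in A}R_A(x,v)\le2tdar^De^{-2J}.$$
For large $c$ we have $2^J\ge2tdar^D$, so $e_A(v)\le2^{-J}$. Lemma A.1 gives $\pi\le(1+ar^D)2^{-J}\le1/t$. Lemma A.3 and $Q\le2^J$ give
$$\mathbb EQ\le4ar^D+2=O(\kappa^D\log^{3D/2}\kappa).$$
The sample has at most $\max\{Q,1\}$ nodes. In all three cases, Lemma B.1 completes the proof. ∎

**Remark B.4 (One graph per step).** Suppose samples have at most $k$ nodes. Take $n_i$ disjoint copies of $G[S_i]$, where $n_i$ is an unbiased random rounding of $k/|S_i|$. The union has at most $2Bk$ nodes.

Its gradient is $\sum_iy_iX_i/\sum_iy_i$, where $X_i=\nabla\mathcal L(W,G[S_i])$ and $y_i=n_i|S_i|/k\in[1/2,2]$. The vectors $y_i(X_i-\mathbb EX_i)$ are independent and centered. Hence the gradient has mean squared distance at most $16C^2/B$ from $\mathbb EX_1$. By (5), taking $B=O(C^2/\epsilon^2)$ and $\eta=1/C$ again gives accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps.

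## C Proof of Theorem 5.4

Our test losses have one parameter. Let $\varphi$ be the even function equal to $z^2/2$ on $[0,2]$, to $4-(4-z)^2/2$ on $[2,4]$, and to $4$ beyond. Given a GNN output $a_v(H)\in[-1,1]$ that does not depend on $W$, put
$$\mathcal L_v(W,H)=\varphi(W-a_v(H)).$$
Assumption 5.1 holds with $C=4$, and the edge sensitivity is at most $\sup_{H,e}\sum_v|a_v(H)-a_v(H-e)|$.

Write $a(H)$ for the node average of $a_v(H)$, $|H|$ for the number of nodes, and $\hat a=\sum_iw_ia(H_i)$.

**Lemma C.1.** *If $W_0=\mathbb E\hat a$, then $\mathbb E|\nabla\mathcal L(W_s,G)|\ge|\mathbb E\hat a-a(G)|$ for all $s$.*

*Proof.* From any $W_0\in[-1,1]$, the iterates stay in $[-1,1]$ and satisfy
$$W_{s+1}=(1-\eta)W_s+\eta\hat a_s,\qquad \nabla\mathcal L(W_s,G)=W_s-a(G).\tag{6}$$
For the stated $W_0$ we have $\mathbb EW_s=\mathbb E\hat a$. Apply Jensen's inequality. ∎

*Proof of part 1.* Define a measure on node sets by
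$$\nu(S)=n\,\mathbb E\sum_i\frac{w_i\mathbf1(V(H_i)=S)}{|S|},\qquad q(v)=\sum_{S\ni v}\nu(S).$$
We apply Lemma C.1 to two networks.

- Let $a_v=x_v=\operatorname{sign}(q(v)-1)$. Success gives $\sum_v|q(v)-1|\le\epsilon n$. Thus at most $2\epsilon n$ nodes have $q(v)<1/2$.
- Let $x_v=\deg_G(v)$ and $a_v(H)=(x_v-\deg_H(v))/d$. The sensitivity is at most $2/d\le1$, and $a(G)=0$. Success gives $\sum_S\nu(S)|\partial S|\le d\epsilon n$.

We round $\nu$ as in Kleinberg and Tardos (2002). Draw independent sets with law proportional to $\nu$, and assign each node to the first set containing it. Nodes with $q(v)=0$ become singletons. Every part has at most $k$ nodes.

An edge $xy$ can be cut only if the first set meeting it contains exactly one endpoint. If $q(x)\ge1/2$, this has probability at most $2\sum_{S:\,xy\in\partial S}\nu(S)$. These edges contribute at most $2d\epsilon n$ to the expected cut. There are at most $2d\epsilon n$ other edges. Hence $\beta_G(k)\le4d\epsilon$. ∎

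*Proof of part 2.*

**Subgraphs must be large.** Give each node its coordinates modulo $2$ as attributes, so that the axis of an edge can be recognized from its ends. Keep one bit per axis, initially $1$. In each layer, set the bit to $1$ exactly when the node has two neighbors along that axis whose bits are $1$. After $L$ layers, put $a_v=0$ if all bits are $1$, and $a_v=1$ otherwise.

Thus $a_v(H)=0$ exactly when $H$ contains all $D$ axis-parallel paths of radius $L$ centered at $v$. Deleting an edge changes at most $2L$ outputs. For large $m$ we have $a(G)\le2DL/m\le\epsilon$, so Lemma C.1 gives $\mathbb E\hat a\le2\epsilon$.

Let $X=\{v:a_v(H)=0\}$, and suppose $|X|\ge|H|/2$. By the Loomis–Whitney inequality, at least $|X|^{1-1/D}$ lines parallel to some axis meet $X$. On each, the $L$ nodes following the last node of $X$ lie in $H$ and outside $X$. Whether or not $|X|\ge|H|/2$, we conclude that
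$$a(H)\ge\tfrac12\min\{1,L|H|^{-1/D}\}.$$
By Markov's inequality, with probability at least $3/4$,
$$\sum_iw_i\min\{1,L|H_i|^{-1/D}\}\le16\epsilon.$$
On this event, subgraphs with at least $(L/32\epsilon)^D$ nodes carry weight at least $1/2$. Call them *large*. This proves the first claim.

**The rate must be large.** Take a loss independent of the graph, with derivative $-2\epsilon$ on $[0,1/\epsilon]$, flattened outside that interval so that Assumption 5.1 holds with $C=4$. Start at zero. If $2\epsilon\eta T\le1/\epsilon$, every iterate has gradient of size $2\epsilon$. Success therefore requires
$$\eta T>\frac1{2\epsilon^2}.\tag{7}$$
In particular $T\ge2$, and the claimed bound on $N$ is immediate if $N>(L/\epsilon)^D\epsilon^{-2}$. Assume otherwise, so that $m$ can be taken large relative to $N$.

**There must be many subgraphs.** Partition the grid into boxes of side $2DN$ with a uniform random shift. Give each box an independent random sign, and let $a_v=x_v$ be the sign of the box of $v$.

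Let $u$ and $u^0$ be the vectors of box masses under the list and under the uniform distribution on $G$. For large $m$, $\|u^0\|_2\le\epsilon$. A list has at most $DN$ edges, so with probability at least $1/2$ over the shift, each $H_i$ lies in a single box. In that case $\|u\|_2\ge\|w\|_2$.

Khintchine's inequality bounds the average of $|\hat a-a(G)|$ over signs from below by $\|u-u^0\|_2/\sqrt2$. Some fixed shift and signs therefore satisfy
$$\mathbb E|\hat a-a(G)|\ge\frac{\tfrac12\mathbb E\|w\|_2-\epsilon}{\sqrt2}.$$
Use these attributes and $W_0=0$. By (6),
$$\eta|\hat a_s-a(G)|\le|W_{s+1}-a(G)|+|W_s-a(G)|.$$
Summing over $s\le T-2$ and using success gives $\eta\,\mathbb E|\hat a-a(G)|\le4\epsilon$. With (7), this yields
$$\mathbb E\|w\|_2\le14\epsilon/\eta\le28\epsilon^3T.$$

Thus, with positive probability, $\|w\|_2\le56\epsilon^3T$ and the large subgraphs carry weight at least $1/2$. By Cauchy–Schwarz, such a list contains at least $(112\epsilon^3T)^{-2}$ large subgraphs. ∎

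## D Proofs of the Corollaries and Examples

*Proof of Corollary 5.5.* Suppose the sequence is hyperfinite. We may assume $\epsilon\le1/2$. Apply Theorem 5.3(1) with $k=\sup_nk_{G_n}(1/(16\kappa))$.

Local convergence gives $\nabla\mathcal L(W,G_n)\to\nabla\mathcal L(W,\mu)$ for each $W$. These functions are $C$-Lipschitz, so the convergence is uniform on the ball of radius $\eta CT$ about $W_0$. That ball contains all iterates, which proves part 1.

If the sequence is not hyperfinite, choose $\beta$ with $\sup_nk_{G_n}(\beta)=\infty$ and apply Theorem 5.4(1) with $\epsilon=\beta/(4d)$. ∎

*Proof of Corollary 5.6.* At every $W$, the batch gradient has mean squared error at most $\epsilon'^2/4+C^2/B\le2\epsilon'^2$. A step of the sampled run is a mixture of Gaussians. By convexity, its relative entropy with respect to a step of the full run from the same $W$ is at most $p\epsilon'^2/\epsilon^2=\delta^2/T$.

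The chain rule and Pinsker's inequality bound the total variation distance between the two trajectory laws by $\delta$. Take a maximal coupling. ∎

*Proof of Proposition 6.1.* Suppose the search starts at a leaf $v$. For $r$ at most the height, exactly $s_r=2^{\lfloor r/2\rfloor}$ nodes are at distance $r$ from $v$. Choose $r<N$ with $B_r(v)\subseteq S\subseteq B_{r+1}(v)$. Then $|S|\le6s_r$.

Every node at distance $r+2$ is separated from $v$ by an edge of $\partial S$, and each such edge separates at most two of them. So $|\partial S|\ge s_{r+2}/2=s_r$. More than half of the nodes are leaves, which gives $\operatorname{bd}(\mu_S)\ge1/12$.

For the network $a_v(H)=(\deg_G(v)-\deg_H(v))/3$ of Appendix C, we obtain $\mathbb E\hat a\ge1/36$ and $a(G)=0$. Apply Lemma C.1. ∎

*Proof of Proposition 6.2.* Put $\|y\|_H=\sum_v(1+\deg_Hv)\|y_v\|$, and let primes denote quantities on $H'=H-e$. The definition of $P_H$ gives
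$$\|P_Hy\|_H\le\|y\|_H,\qquad \|(P_H-P_{H'})y\|_H\le4\max_v\|y_v\|.$$
By induction, $\|y^l-y'^l\|_H\le4l$, and the aggregated inputs to $\sigma_l$ differ by at most $4(l+1)$ in this norm.

The Jacobians $Y^l=\partial_Wy^l$ satisfy $Y^{l+1}=\partial_W\sigma_l+\partial_y\sigma_l\,P_HY^l$, so $\|Y^l_v\|\le Kl$. Subtracting the recursions on $H$ and $H'$ gives
$$\|Y^{l+1}-Y'^{l+1}\|_H\le\|Y^l-Y'^l\|_H+4Kl+4K(1+Kl)(l+1).$$
The added terms total at most $8K^2(l+1)^2$. Summing over $l<L$ proves the claim. ∎
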